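# Event ticket pricing under mixed logit demand with uniform quality sensitivity: concavity at bounded market coverage

Claude

*Autonomous unpublished manuscript*

Ticket buyers differ both in how much they value seat quality and in their idiosyncratic tastes for seat locations. The mixed logit model that combines these differences has been regarded as intractable for pricing. We analyze this model when quality sensitivity is uniform on $[0,1]$ and price sensitivity is common. We prove that revenue is strictly concave in the sales vector wherever at most one third of the market buys, whatever the number of ticket categories, their qualities, and the scale $\mu$ of the logit shocks. Concavity also holds up to a market coverage of $1-(1+\log(1+40\kappa))/\kappa$, where $\kappa$ is the lowest quality divided by $\mu$. A restriction of this kind is necessary: for large $\kappa$, concavity can fail at coverage below $1-1/(2\kappa)$. However, revenue plus the expected surplus of the least quality-sensitive customer is strictly concave at every coverage. Consequently, pricing under capacity constraints reduces to a convex program with a unique KKT point if total capacity is at most one third of the market. The same holds for arbitrary capacities if $\kappa\ge20$ and there are at most 100 categories. Ceilings on posted prices are not covered.

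Key words: live entertainment events; multi-product pricing; mixed logit; concavity in market shares

## 1. Introduction

A box office faces two kinds of disagreement among its customers. Some will pay much more than others for a better seat, and even customers who value quality equally may favor different parts of the venue. The first makes ticket categories vertically differentiated, and the second makes them horizontally differentiated. Both are normally present in the same audience.

Li, Geng, and Natarajan (henceforth LGN) formulate the *Event Ticket Pricing* (ETP) problem with a utility function that contains both effects. Because the resulting mixed logit demand resists analysis, they follow Akçay et al. (2010) and switch off one effect at a time. Their two special cases are the vertical model with uniform quality sensitivity and the multinomial logit (MNL) model. In both, revenue is concave in sales. This property makes first-order conditions sufficient and lets a manager price scarce seats through shadow prices.

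We ask whether concavity survives when both effects are present. There is reason for doubt, since mixing logit segments can destroy it (Li et al. 2019). Here there is a continuum of segments whose valuations may be arbitrarily far apart, and prices have no closed form in terms of sales. Our findings are as follows.

First, under LGN's uniform distribution, revenue is strictly concave whenever market coverage is at most a threshold $\tau^*(\kappa)$. The threshold is never below $1/3$ and tends to one as the scaled lowest quality $\kappa$ grows. It depends neither on the number of categories nor on the quality gaps between them. Adding the surplus of the lowest customer type to revenue restores concavity at every coverage.

Next, we apply this result to capacity-constrained pricing. With $N$ categories, every KKT point covers at most $1/2+\log(N+1)/(2\kappa)$ of the market. If either this number or total capacity is at most $\tau^*(\kappa)$, the KKT point is unique and solves a convex program. We also show that the prices of partially sold categories rise with quality, but less than proportionally.

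Finally, we construct three-category instances in which concavity fails at high coverage. They show that the order of $1-\tau^*(\kappa)$ is optimal up to a logarithmic factor.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 establishes concavity, and Section 5 applies it. Section 6 treats nearly covered markets and an affordability restriction, and Section 7 concludes. Appendix A contains the proofs.

## 2. Literature Review

One stream of research concerns concavity in market shares. MNL revenue is not concave in prices (Hanson and Martin 1996), but it is concave in shares (Song and Xue 2007, Dong et al. 2009). Li and Huh (2011) extend this to the nested logit model. In the vertical model of Mussa and Rosen (1978) with uniform types, revenue is a concave quadratic. Akçay et al. (2010) and LGN are closest to our work. We take their utility function and study the case between their two extremes.

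A second stream studies mixed logit pricing directly. Li et al. (2019) show that concavity in shares and equal markups both fail for finite mixtures. Van de Geer and den Boer (2022) and, with price constraints, Pham and Mai (2026) give approximation schemes whose running times are exponential in the number of segments. Zhu et al. (2026) prove NP-hardness on price grids and develop an exact integer programming method. These papers allow more general mixtures than ours, but they work with a nonconvex problem. For normal mixing, van de Geer and Bhulai (2016) prove log-concavity of an approximate revenue function for one product under a variance bound, and they leave the multi-product case open. Aksoy-Pierson et al. (2013) obtain equilibrium results for price competition from share bounds within segments. Our bound is on aggregate coverage, so high types may buy with probability arbitrarily close to one.

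We borrow several tools. Share inversion is due to Berry (1994), and the fixed-point equation for markups appears in Morrow and Skerlos (2011) and Li et al. (2019). Lemma 2 is an instance of the shape preservation of totally positive kernels (Karlin 1968). Lemma 3 uses a Stein equation (Stein 1986). One step in Proposition 1 parallels the entropy bound for log-concave densities in Bobkov and Madiman (2011). We know of no earlier concavity theorem for logit demand with a random coefficient on quality that allows both arbitrarily many products and unbounded taste dispersion.

## 3. Problem Formulation

There are $N$ ticket categories, or products, with qualities $q_1>\cdots>q_N>0$ and prices $\mathbf p\in\mathbb R^N$. Index $0$ denotes no purchase, with $q_0=p_0=0$. A customer obtains utility

$$u_j=\theta q_j-p_j+\mu\zeta_j,\qquad j=0,\ldots,N,$$

where $\mu>0$, the type $\theta$ is uniform on $[0,1]$, the $\zeta_j$ are standard Gumbel, and all these variables are independent. Let $\kappa=q_N/\mu$. We measure prices and qualities in units of $\mu$, so from now on $\mu=1$ and $\kappa=q_N$.

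**Demand.** The choice probabilities and sales are

$$P_j(\theta)=e^{\theta q_j-p_j-U(\theta)},\qquad U(\theta)=\log\sum_{k=0}^Ne^{\theta q_k-p_k},\qquad \alpha_j=\int P_j.$$

Integrals without limits are over $\theta\in[0,1]$. The *coverage* is $\tau=1-\alpha_0$. By Lemma 1 below, prices correspond one-to-one to sales vectors in $\Delta=\{\boldsymbol\alpha\in\mathbb R^N:\boldsymbol\alpha>0,\ \tau<1\}$. We may therefore define

$$R(\boldsymbol\alpha)=\sum_j\alpha_jp_j(\boldsymbol\alpha),\qquad S(\boldsymbol\alpha)=U(0).$$

Here $R$ is revenue and $S$ is the expected surplus of type $\theta=0$. Given capacities $\beta_j>0$ with total $K$, the pricing problem is

$$\textbf{[ETP-m]}\qquad\max\{R(\boldsymbol\alpha)\mid\boldsymbol\alpha\in\Delta,\ \alpha_j\le\beta_j,\ 1\le j\le N\}.$$

We impose no ordering on the capacities.

**Notation.** We extend every price direction or markup vector $x\in\mathbb R^N$ by $x_0=0$. Its mean and variance under the choice of type $\theta$ are $\bar x(\theta)=\sum_jP_j(\theta)x_j$ and $\operatorname{Var}_\theta x$. Put $v=\bar q=U'$, so that $v'=\operatorname{Var}_\theta q>0$. We call $x$ nondecreasing or concave *in quality* if the piecewise linear function through the points $(q_j,x_j)$, $0\le j\le N$, has that property.

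For $y\ge0$, define

$$L(y)=\int P_0e^{y\theta},\qquad\pi_y(\theta)=\frac{P_0(\theta)e^{y\theta}}{L(y)},\qquad E_yg=\int\pi_yg,\qquad\chi(y)=\pi_y(0).$$

A subscript $j$ abbreviates $y=q_j$. Thus $\pi_j=P_j/\alpha_j$ is the density of types who choose $j$, and $\chi_j=P_j(0)/\alpha_j$.

Finally, let $w_{jk}=\int P_jP_k$ and $M=-\partial\boldsymbol\alpha/\partial\mathbf p$. Then

$$(Mx)_j=\alpha_j(x_j-E_j\bar x),\qquad x^TMx=\int\operatorname{Var}_\theta x=\sum_{j<k}w_{jk}(x_j-x_k)^2.\tag{1}$$

Sums over pairs always include index $0$. In particular, $M$ is positive definite.

## 4. Concavity under Mixed Logit Demand

Define

$$\tau^*(\kappa)=\max\left\{\frac13,\ 1-\frac{1+\log(1+40\kappa)}{\kappa}\right\}.$$

**THEOREM 1.** *In the model of Section 3, for every $N$ and all qualities:*

*(1) $R+S$ is strictly concave on $\Delta$.*

*(2) $R$ is strictly concave on $\{\boldsymbol\alpha\in\Delta:\tau\le\tau^*(\kappa)\}$.*

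For example, $\tau^*(15)>0.5$ and $\tau^*(100)>0.9$. A large $\kappa$ does not make the model nearly vertical. Quality gaps remain arbitrary, so the choice among seats may be almost entirely idiosyncratic.

Product-specific intercepts, unit costs, and a shift of the support of $\theta$ change the objective only by a linear function of $\boldsymbol\alpha$. Hence part (2) also applies to profit with arbitrary intercepts and with $\theta$ uniform on any interval. In that case $\kappa$ is $q_N/\mu$ times the length of the interval.

### 4.1. The Curvature of Revenue

Define the markup vectors $m=M^{-1}\boldsymbol\alpha$ and $n=M^{-1}(\boldsymbol\alpha-\mathbf P(0))$, where $\mathbf P(0)=(P_j(0))_{j\ge1}$. For $x\in\mathbb R^N$, let dots denote derivatives at $t=0$ along the line $\boldsymbol\alpha+tMx$. Every direction in the space of sales has this form.

**LEMMA 1.** *The map $\mathbf p\mapsto\boldsymbol\alpha$ is a diffeomorphism from $\mathbb R^N$ onto $\Delta$, and $\nabla R=\mathbf p-m$. Moreover,*

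$$-\ddot R=\sum_{j<k}(x_j-x_k)^2\int P_jP_k(2+2\bar m-m_j-m_k),\tag{2}$$

$$-\ddot R-\ddot S=\sum_{j<k}(x_j-x_k)^2\left[\int P_jP_k(2+2\bar n-n_j-n_k)-P_j(0)P_k(0)\right],\tag{3}$$

$$\ddot S\ge-\max_{j\ge1}\frac{P_j(0)}{w_{j0}}\ x^TMx.\tag{4}$$

We will show that every bracket in (3) is nonnegative. The reason is that concavity passes back and forth between markups, viewed as a function of quality, and expected markups, viewed as a function of expected quality $v$. The next two lemmas handle the two directions.

**LEMMA 2.** *For $x\in\mathbb R^N$ and any real $\theta$, the ratio $a=\bar x'/v'$ is a weighted average of the slopes $(x_j-x_k)/(q_j-q_k)$, and*

$$(v')^2a'=\sum_{q_i<q_j<q_k}P_iP_jP_k(q_j-q_i)(q_k-q_i)(q_k-q_j)\big[(q_k-q_j)(x_i-x_j)+(q_j-q_i)(x_k-x_j)\big].\tag{5}$$

*In particular, $a$ is nonincreasing if $x$ is concave in quality.*

The reverse direction needs a correction at the boundary $\theta=0$. Its size is the linear functional

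$$A(g)=\frac{E_0g-g(0)}{\chi_0-v(0)}.$$

The denominator is positive by (7) in Appendix A.

**LEMMA 3.** *Let $g$ be smooth on $[0,1]$, with $a=g'/v'$ nonnegative and nonincreasing. Then $0\le A(g)\le a(0)$. Fix a number $A\ge A(g)$, and for $y\ge0$ define*

$$G(y)=E_yg-A\chi(y),\qquad Z_y(\theta)=\frac1{\pi_y(\theta)}\int_\theta^1\pi_y\,(g-G(y)),\qquad Y_y=-\partial_\theta Z_y.$$

*(1) $Z_y(0)=A$, $Z_y(1)=0$, and $Z_y(\theta)$ is nonincreasing in both $\theta$ and $y$.*

*(2) $G$ is concave and $0\le G'\le A$.*

*(3) For all $0\le j,k\le N$,*

$$\int P_jP_k\big(2g-G(q_j)-G(q_k)\big)\ge AP_j(0)P_k(0)+\frac12\int P_jP_k(Y_j+Y_k).\tag{6}$$

### 4.2. Revenue Plus the Surplus of the Lowest Type

With $A=1$, the boundary term in (6) is exactly the one subtracted in (3). This gives concavity of $R+S$, and a further argument gives a universal lower bound on its curvature.

**PROPOSITION 1.** *At every $\boldsymbol\alpha\in\Delta$ and for every $x$, we have $-\ddot R-\ddot S\ge\frac1{80}\,x^TMx$.*

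By (4), revenue itself has strictly negative curvature whenever $P_j(0)/w_{j0}<1/80$ for all $j\ge1$. This yields the second term in $\tau^*(\kappa)$.

### 4.3. Revenue at Low Coverage

When some category is barely better than staying home, $S$ is not a small perturbation, and some weights in (2) can be negative. We offset them with the pairs that involve the no-purchase option.

**LEMMA 4.** *Suppose that $\tau\le1/3$. Then:*

*(1) $A(\bar m)\le3/8$.*

*(2) $\sum_{j\ge1}\chi_jP_j(\theta)\le\frac{15}{16}P_0(\theta)$ for all real $\theta\le1$.*

*(3) $P_j(0)(1-E_jP_0)\le\frac34w_{j0}$ for all $j\ge1$.*

**PROPOSITION 2.** *If $\tau\le1/3$, then $-\ddot R\ge\frac1{64}\sum_{j\ge1}w_{j0}x_j^2$ for every $x$.*

## 5. Pricing with Capacity Constraints

By Lemma 1, the KKT conditions of **[ETP-m]** are

$$p_j=m_j+\lambda_j,\qquad\lambda_j\ge0,\qquad\alpha_j\le\beta_j,\qquad\lambda_j(\beta_j-\alpha_j)=0.$$

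We first record properties that hold for all qualities and capacities.

**PROPOSITION 3.** *Problem **[ETP-m]** has an optimal solution. At every KKT point:*

*(1) $\tau\le\frac12+\frac{\log(N+1)}{2\kappa}$.*

*(2) If $q_i>q_j$ and neither product is sold out, then $1<p_i/p_j<q_i/q_j$.*

Part (1) extends LGN's finding that at most half of the market is served in the capacitated vertical model. Part (2) places the mixed model strictly between their two cases. Partially sold products have equal prices under MNL demand and prices proportional to quality under vertical demand.

Let $\bar\tau=\min\{K,\ \frac12+\frac{\log(N+1)}{2\kappa}\}$, and let $\mathcal F$ be the convex set of feasible sales vectors with $\tau\le\bar\tau$.

**THEOREM 2.** *Consider problem **[ETP-m]**.*

*(1) If $\bar\tau\le\tau^*(\kappa)$, there is exactly one KKT point. It is the global optimum and the maximizer of the strictly concave function $R$ on $\mathcal F$. The condition holds if $K\le1/3$. It also holds for all capacities if $\kappa\ge20$ and $N\le100$.*

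*(2) If $\bar\tau<1$, every $\epsilon$-optimal solution of the convex program $\max_{\mathcal F}(R+S)$ earns revenue within $\epsilon+\bar\tau\kappa/(e^{(1-\bar\tau)\kappa}-1)$ of the optimum.*

Under the condition in part (1), any price vector that satisfies the first-order conditions is globally optimal. The box office needs no search over customer segments or starting points. Evaluating $R$ and its gradient requires one convex minimization to recover prices and one linear system to recover markups.

## 6. Additional Considerations

### 6.1. Nearly Covered Markets

Revenue is concave at every coverage in both of LGN's special cases. In the mixed model this is false.

**PROPOSITION 4.** *For every sufficiently large $\kappa$, there is an instance with $N=3$ and $q_N=\kappa$ in which $R$ is not concave on $\{\boldsymbol\alpha\in\Delta:\tau\le1-1/(2\kappa)\}$.*

Thus, as $\kappa$ grows, the unserved share needed to guarantee concavity is at least of order $1/\kappa$ and at most of order $(\log\kappa)/\kappa$.

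### 6.2. A Restriction on the Average Price Paid

LGN cap the lowest posted price and the average posted price. Under mixed demand these restrictions are nonlinear in sales, and our results do not cover them. We can handle a related affordability rule, $R\le\bar P\tau$, which caps the average price of the tickets actually sold at $\bar P>0$.

**PROPOSITION 5.** *Suppose that $K\le\tau^*(\kappa)$ and that selling out meets the cap, i.e., $R(\boldsymbol\beta)\le\bar PK$. Then the concave function $\min\{R,\bar P\tau\}$ attains its maximum on $\{0<\boldsymbol\alpha\le\boldsymbol\beta\}$. Every maximizer solves **[ETP-m]** with the added constraint $R\le\bar P\tau$.*

## 7. Concluding Remarks

With uniform quality sensitivity, vertical and horizontal differentiation can be combined without losing concavity, provided that coverage is at most $\tau^*(\kappa)$. The only obstruction at higher coverage is the surplus left to the lowest type.

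Three questions remain open. First, we do not claim that $1/3$ is the best universal threshold. Proposition 4 shows only that the best one is below $1$. Second, Lemma 3 uses the uniform density, so normal and other log-concave distributions need a new argument. Third, it would be useful to incorporate LGN's ceilings on posted prices.

## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Science* **56**(8) 1345–1361.

Aksoy-Pierson, M., G. Allon, A. Federgruen. 2013. Price competition under mixed multinomial logit demand functions. *Management Science* **59**(8) 1817–1835.

Berry, S. 1994. Estimating discrete-choice models of product differentiation. *RAND Journal of Economics* **25**(2) 242–262.

Bobkov, S., M. Madiman. 2011. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* **57**(8) 4940–4954.

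Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* **11**(2) 317–339.

Hanson, W., K. Martin. 1996. Optimizing multinomial logit profit functions. *Management Science* **42**(7) 992–1003.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Li, H., S. Webster, N. Mason, K. Kempf. 2019. Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management* **21**(1) 14–28.

Li, Y., X. Geng, H. Natarajan. Event ticket pricing with capacity constraints and price restrictions. Manuscript, University of Miami.

Morrow, W. R., S. J. Skerlos. 2011. Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. *Operations Research* **59**(2) 328–345.

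Mussa, M., S. Rosen. 1978. Monopoly and product quality. *Journal of Economic Theory* **18**(2) 301–317.

Pham, H. G., T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Song, J.-S., Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper, Duke University.

Stein, C. 1986. *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

van de Geer, R., S. Bhulai. 2016. Optimal pricing under mixed logit choice. arXiv:1605.08340.

van de Geer, R., A. V. den Boer. 2022. Price optimization under the finite-mixture logit model. *Management Science* **68**(10) 7480–7496.

Zhu, H., T. He, M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A: Proofs of Statements

We begin with facts used throughout. Since $\pi_y'=(y-v)\pi_y$,

$$y+\chi(y)-v(0)=E_y[v-v(0)]+\pi_y(1)>0.\tag{7}$$

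The families $P(\theta)$ and $\pi_y$ have monotone likelihood ratios. Hence $\bar x$ is nondecreasing if $x$ is nondecreasing in quality, and $E_yg$ is nondecreasing in $y$ if $g$ is nondecreasing. The function $\chi$ is positive and decreasing. For every $x$,

$$\sum_{j\ge0}\alpha_j(x_j-E_j\bar x)=0.\tag{8}$$

Next, $M=\operatorname{diag}(\boldsymbol\alpha)(I-B)$, where $B_{jk}=w_{jk}/\alpha_j$ has row sums $1-w_{j0}/\alpha_j<1$. Therefore $M^{-1}$ is entrywise nonnegative and $(M\mathbf 1)_j=w_{j0}$. It follows that

$$0\le(M^{-1}b)_i\le\max_{j\ge1}\,b_j/w_{j0}\qquad\text{whenever }b\ge0.\tag{9}$$

It also follows that the iteration

$$m^{(0)}=0,\qquad m^{(r+1)}_j=1+E_j\bar m^{(r)}\quad(j\ge1)\tag{10}$$

converges to $m$. By induction, each increment $m^{(r+1)}-m^{(r)}$ is nonnegative and nondecreasing in quality. So are $m^{(r)}$, $m$, and $m-m^{(r)}$. By (8),

$$E_0\bar m=\tau/\alpha_0,\qquad m_j=1+E_j\bar m\ge1/\alpha_0\quad(j\ge1).\tag{11}$$

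Finally, let $s(\theta)=\int_0^\theta(1-P_0)$. Then $\alpha_j=e^{-p_j}L(q_j)$, and

$$L(y)\ge\ell(y):=\int P_0e^{y(\theta-s(\theta))}=\frac{e^{\alpha_0y}-1}{y}=\alpha_0e^z\frac{\sinh z}{z},\qquad z=\frac{\alpha_0y}2.\tag{12}$$

**Proof of Lemma 1.** Fix a target $\boldsymbol\alpha\in\Delta$. The function $\mathbf p\mapsto\int U+\boldsymbol\alpha\cdot\mathbf p$ has Hessian $M$. It is coercive because it is at least $\sum_{j\ge0}\alpha_j(p_j-\min_{k\ge0}p_k)$. Its unique critical point is the price vector that generates $\boldsymbol\alpha$. The inverse function theorem gives smoothness, and $\partial\mathbf p/\partial\boldsymbol\alpha=-M^{-1}$ gives $\nabla R=\mathbf p-m$.

Along $\boldsymbol\alpha+tMx$ we have $\dot{\mathbf p}=-x$. Write $z=\ddot{\mathbf p}$. Then

$$\ddot P_j=P_j\big[(x_j-\bar x)^2-\operatorname{Var}_\theta x-(z_j-\bar z)\big].$$

Since $\int\ddot P_j=0$, every $h\in\mathbb R^N$ satisfies

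$$h^TMz=T(h):=\int\sum_{j\ge0}P_j(h_j-\bar h)(x_j-\bar x)^2=\sum_{j<k}(x_j-x_k)^2\int P_jP_k(h_j+h_k-2\bar h).$$

Consequently,

$$\ddot R=-2x^TMx+\boldsymbol\alpha\cdot z=-2x^TMx+T(m),$$

$$\ddot S=\operatorname{Var}_0x-\mathbf P(0)\cdot z=\operatorname{Var}_0x-T(m-n).$$

With (1), these give (2) and (3). For $h=m-n=M^{-1}\mathbf P(0)\ge0$, we have $T(h)\le(\max_jh_j)\,x^TMx$. Now (9) gives (4). Q.E.D.

**Proof of Lemma 2.** The first claim follows from $\bar x'=\sum_{j<k}P_jP_k(q_j-q_k)(x_j-x_k)$ and the same formula for $v'$. For the second, consider

$$\det\sum_{j\ge0}P_j\,(1,q_j,q_j^2)^T(1,q_j,x_j).$$

Centering $q$ and $x$ leaves the determinant unchanged and produces the rows $(1,0,0)$, $(0,v',\bar x')$, and $(v',v'',\bar x'')$. The determinant is therefore $v'\bar x''-\bar x'v''=(v')^2a'$. The Cauchy–Binet formula expands it as (5). Each bracket in (5) is nonpositive if $x$ is concave in quality. Q.E.D.

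**Proof of Lemma 3.** We have $0\le g-g(0)\le a(0)(v-v(0))$, so (7) gives $0\le A(g)\le a(0)$. Omit the subscript $y$. By definition, $Z(0)=A$, $Z(1)=0$, and

$$Z'+(y-v)Z=G(y)-g.\tag{13}$$

First, we show that $Y\ge0$ at both endpoints. At $\theta=1$, we have $Y(1)=g(1)-E_yg+A\chi(y)\ge0$. For $\theta=0$, put $\phi=A(v-v(0))-(g-g(0))$. Equations (7) and (13) give $Y(0)=A\pi(1)+E_y\phi$. This is nonnegative at $y=0$ because $A\ge A(g)$.

Now $\phi(0)=0$ and $\phi'=(A-a)v'$, where $A-a$ is nondecreasing. So there is $\theta_1\in[0,1]$ with $\phi\le0$ before $\theta_1$ and $\phi\ge0$ after it. Hence

$$e^{-y\theta_1}L(y)Y(0)=AP_0(1)e^{y(1-\theta_1)}+\int P_0\,\phi\,e^{y(\theta-\theta_1)}$$

is nondecreasing in $y$. Thus $Y(0)\ge0$ for all $y\ge0$.

Second, differentiating (13) in $\theta$ gives $(\pi Y)'=\pi v'(a-Z)$. Suppose that $Y<0$ on a maximal open interval. Then $Y$ vanishes at both ends, and $a-Z$ decreases on the interval. So $(\pi Y)'$ can change sign only from positive to negative, and $\pi Y$ is minimized at an end. This contradiction proves $Y\ge0$.

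Third, $W=\partial_yZ$ satisfies $(\pi W)'=\pi(G'(y)-Z)$ and $W(0)=W(1)=0$. Therefore $G'(y)=E_yZ_y\in[0,A]$. Because $Z$ is nonincreasing in $\theta$,

$$\pi W=\int_0^\theta\pi\,(E_yZ-Z)\le0.$$

For $y_1<y_2$, we then have $E_{y_2}Z_{y_2}\le E_{y_2}Z_{y_1}\le E_{y_1}Z_{y_1}$. This proves parts (1) and (2).

Finally, (13) and $P_j'=(q_j-v)P_j$ give the identity

$$P_jP_k\big(2g-G(q_j)-G(q_k)\big)=-\tfrac12\big[P_jP_k(Z_j+Z_k)\big]'+\tfrac12P_jP_k\big[Y_j+Y_k-(q_j-q_k)(Z_j-Z_k)\big].$$

By part (1), $(q_j-q_k)(Z_j-Z_k)\le0$. Integration yields (6). Q.E.D.

**Proof of Proposition 1.** *Step 1: $n$ is concave in quality.* Let $\mathcal C$ be the compact convex set of vectors that are concave in quality with slopes in $[0,1]$. For $h\in\mathcal C$, Lemma 2 allows us to apply Lemma 3 with $g=\bar h$ and $A=1$. Thus the continuous map $h\mapsto(G(q_j)-G(0))_j$ sends $\mathcal C$ into itself.

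By Brouwer's theorem it has a fixed point, which satisfies $h_j-E_j\bar h+\chi_j=-G(0)$ for all $j\ge0$. Multiplying by $\alpha_j$, summing, and using (8) gives $G(0)=-1$. Hence $Mh=\boldsymbol\alpha-\mathbf P(0)$, so $h=n$.

From now on, $g=\bar n$ and $A=1$, so that $0\le a\le1$ and $n_j=1+G(q_j)$ for all $j\ge0$. Put $\bar Y=\sum_{j\ge0}P_jY_j$. By (3) and (6),

$$-\ddot R-\ddot S\ge\frac12\int\sum_{j\ge0}P_jY_j\big[(x_j-\bar x)^2+\operatorname{Var}_\theta x\big]\ge\frac12\int\bar Y\operatorname{Var}_\theta x.$$

It remains to prove that $\bar Y\ge1/40$. All sums below include $j=0$.

*Step 2: the minimum of $\bar Y$.* Equation (13) reads $(P_jZ_j)'=P_j(n_j-1-g)$. Summing with weights $1$ and $q_j$ gives

$$\sum_jP_jZ_j=1-\theta,\qquad\Big(\sum_jq_jP_jZ_j\Big)'=g'-v.$$

Differentiating the first identity gives $\bar Y=1+\sum_jP_j(q_j-v)Z_j$. Consequently,

$$\bar Y(0)=\bar Y(1)=1,\qquad\bar Y'=(a-1+\theta)v'.$$

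We may assume that $\bar Y$ is minimized at an interior point $t$, since otherwise $\bar Y\ge1$. Then $a(t)=1-t$. Define

$$D(\theta)=g(t)+(1-t)(v(\theta)-v(t))-g(\theta),$$

$$d_j=q_j-v(t),\qquad c_j=1-n_j+g(t)+(1-t)d_j.$$

Then $\sum_jP_j(t)c_j=1$, and $D\ge0$ because $a$ is nonincreasing. Also $D'=(\theta-t)v'-\bar Y'$. Since $\bar Y(\theta)\ge\bar Y(t)$, every $j$ satisfies

$$D(\theta)\le(\theta-t)v(\theta)-U(\theta)+U(t)=(\theta-t)(v(\theta)-q_j)+\log\frac{P_j(\theta)}{P_j(t)}.\tag{14}$$

The function $V_j=Z_j-(1-t)$ satisfies

$$(\pi_jV_j)'=\pi_j(D-c_j),\qquad V_j(0)=t,\qquad V_j(1)=-(1-t).\tag{15}$$

*Step 3: bounds on $c_j$.* Let $\rho_j=\sum_{q_k\ge q_j}P_k(t)$ if $d_j\ge0$, and $\rho_j=\sum_{q_k\le q_j}P_k(t)$ otherwise. For every $\theta$,

$$\frac{P_j(t)}{P_j(\theta)}=\sum_kP_k(t)e^{(\theta-t)(q_k-q_j)}\ge\rho_j.\tag{16}$$

Indeed, if $(\theta-t)d_j\le0$, the sum is at least $1$ by Jensen's inequality. Otherwise, each term counted in $\rho_j$ has an exponential factor of at least $1$.

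Integrating (15) gives

$$c_j=E_jD+t\pi_j(0)+(1-t)\pi_j(1).$$

Integration by parts gives $E_j[(\theta-t)(v-q_j)]=1-t\pi_j(0)-(1-t)\pi_j(1)$. Combining these with (14) and (16), we obtain

$$0\le c_j\le1-\log\rho_j.\tag{17}$$

*Step 4: $Y_j(t)\ge c_j\rho_j/2$.* At $t$, equation (15) says that $Y_j(t)=c_j+d_jV_j(t)$. This settles the case $d_j=0$.

Suppose that $d_j>0$. Integrating (15) over $[0,t]$ gives

$$V_j(t)\ge-c_j\int_0^t\frac{P_j(t-u)}{P_j(t)}\,du.$$

Put $b=d_j/(1-\rho_j)$. In the sum in (16) with $\theta=t-u$, bound the function $\xi\mapsto e^{u\xi}$ from below at $\xi=q_j-q_k$. Use its tangent at $0$ when $\xi\le0$ and its tangent at $b$ otherwise. The linear terms have a nonnegative sum, so

$$\frac{P_j(t)}{P_j(t-u)}\ge\rho_j+(1-\rho_j)e^{ub}.$$

Hence

$$d_j\int_0^t\frac{P_j(t-u)}{P_j(t)}\,du\le\int_0^\infty\frac{d_j\,du}{\rho_j+(1-\rho_j)e^{ub}}=-\frac{(1-\rho_j)\log(1-\rho_j)}{\rho_j}\le1-\frac{\rho_j}2,$$

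which proves the claim. If $d_j<0$, integrate (15) over $[t,1]$ to bound $-V_j(t)$ from below. The same calculation then applies with $\theta=t+u$, $\xi=q_k-q_j$, and $|d_j|$ in place of $d_j$.

*Step 5: averaging.* Draw $J$ with probabilities $P_j(t)$. Counting the two tails separately gives $\Pr(\rho_J\le u)\le2u$. Use $\rho\ge\frac18-(\frac18-\rho)^+$, together with (17) and $\mathbb E c_J=1$. Since $(1-\log u)(\frac18-u)^+$ is nonincreasing,

$$\mathbb E[c_J\rho_J]\ge\frac18-2\int_0^{1/8}(1-\log u)\Big(\frac18-u\Big)du=\frac18-\frac{5/2+\log8}{64}>\frac1{20}.$$

By Step 4, $\bar Y(t)>1/40$. Q.E.D.

**Proof of Lemma 4.** We use $\tau/\alpha_0\le1/2$ and $\tau/\alpha_0^2\le3/4$.

(1) Put $\varepsilon=1-P_0(0)$. By (11), $\alpha_0\bar m(0)\ge\varepsilon$, so

$$A(\bar m)\le\frac{\tau-\varepsilon}{1-\varepsilon-\alpha_0v(0)}.$$

It suffices to show that $3\alpha_0v(0)-5\varepsilon\le3-8\tau$. The convex function $\psi(u)=(e^u-1)/u$ lies above its tangent at $3$. Thus, for $u\ge0$,

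$$\psi(u)\ge\frac{2e^3+1}9u-\frac{e^3+2}3\ge\frac32(3u-5).$$

By (12), $\chi_j\le1/(\alpha_0\psi(\alpha_0q_j))$. Therefore

$$3\alpha_0v(0)-5\varepsilon=\sum_{j\ge1}\alpha_j\chi_j(3\alpha_0q_j-5)\le\frac{2\tau}{3\alpha_0}\le\frac13\le3-8\tau.$$

(2) For $\theta\le1$, we have $\sum_{j\ge1}\chi_jP_j/P_0\le\Lambda:=\sum_{j\ge1}e^{q_j-p_j}/L(q_j)$. By the Cauchy–Schwarz inequality,

$$\ell(y)^2\le L(y)\int P_0e^{y\theta-2ys(\theta)}.$$

Since $s'=\sum_{j\ge1}P_j$, it follows that

$$\Lambda\le\int\sum_{j\ge1}P_j\frac{e^{q_j(1-2s(\theta))}}{\ell(q_j)^2}\le\int_0^\tau\sup_{y>0}\frac{e^{y(1-2s)}}{\ell(y)^2}\,ds.$$

By (12), the last fraction equals $\alpha_0^{-2}(z/\sinh z)^2e^{2z(\tau-2s)/\alpha_0}$. Define the convex function $H(b)=\sup_{z>0}(z/\sinh z)^2e^{bz}$ on $[0,1]$, and note that $H(0)=1$. Then

$$\Lambda\le\frac1{\alpha_0^2}\int_0^\tau H\big((1-2s/\tau)^+\big)\,ds=\frac{\tau}{2\alpha_0^2}\Big(1+\int_0^1H(b)\,db\Big).$$

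Comparing power series gives $\sinh z/z\ge\cosh(z/\sqrt3)$. Maximizing $e^{bz}/\cosh^2(z/\sqrt3)$ then gives

$$H(b)\le(1+\nu)^{1+\nu}(1-\nu)^{1-\nu},\qquad\nu=\sqrt3\,b/2.$$

So $H(1/2)<1.22$ and $H(1)<2.45$. By convexity, $\int_0^1H\le(H(0)+2H(1/2)+H(1))/4<3/2$. Thus $\Lambda\le\frac38\cdot\frac52=\frac{15}{16}$.

(3) Put $y=q_j$. By the Cauchy–Schwarz inequality and (12),

$$\frac{w_{j0}}{P_j(0)}\ge\int P_0^2e^{y\theta}\ge L(y/2)^2\ge\alpha_0^2e^{\alpha_0y/2}.$$

The function $1-P_0$ is increasing, lies in $[0,1]$, and has integral $\tau$. Removing the decreasing factor $P_0$ from the density $\pi_y$ raises its mean. Hence

$$1-E_yP_0\le\frac{\int(1-P_0)e^{y\theta}}{\int e^{y\theta}}\le\frac{e^y-e^{\alpha_0y}}{e^y-1}=e^{\alpha_0y/2}\,\frac{\sinh(\tau y/2)}{\sinh(y/2)}\le\tau e^{\alpha_0y/2}.$$

Dividing the two estimates proves the claim. Q.E.D.

**Proof of Proposition 2.** *Step 1: Lemma 3 applies to $\bar m$.* We show by induction along (10) that $(\bar m^{(r)})'/v'$ is nonincreasing on $(-\infty,1]$. This ratio is nonnegative because $m^{(r)}$ is nondecreasing in quality. The case $r=0$ is trivial.

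Assume the claim for $g=\bar m^{(r)}$, and apply Lemma 3 with $A=A(g)$. Since $\bar m-g$ is nondecreasing, $A\le A(\bar m)\le3/8$. Both $g$ and $v$ vanish at $-\infty$, so $g(0)=\int_{-\infty}^0av'\ge a(0)v(0)$. Thus $G(0)=g(0)-Av(0)\ge0$.

For $j\ge1$, write

$$m_j^{(r+1)}=G(q_j)+f_j,\qquad f_j=1+A\chi_j.$$

The vector $(G(q_j))_{j\ge1}$, extended by zero, is concave in quality because $G$ is concave and $G(0)\ge0$. Its contribution to (5) is nonpositive.

For $f$, fix $0<q_j<q_k$ in (5), and recall that $f_0=0$ and $1\le f_k\le f_j$. The bracket is at most $-(q_k-q_j)$ when $i=0$, and at most $(q_k-q_j)A\chi_i$ when $i\ge1$. Also $(q_j-q_i)(q_k-q_i)\le q_jq_k$. The sum over $i$ is therefore at most

$$P_jP_kq_jq_k(q_k-q_j)^2\Big(-P_0+A\sum_{i\ge1}\chi_iP_i\Big).$$

By Lemma 4(2), this is negative for $\theta\le1$. The induction is complete, and letting $r\to\infty$ gives the same property for $\bar m$.

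*Step 2: the curvature bound.* Define

$$\gamma_{jk}=(\chi_j+\chi_k)w_{jk}-P_j(0)P_k(0).$$

Inequality (6) with $g=0$ and $A=1$ shows that $\gamma_{jk}\ge0$ for all $j,k$.

Now take $g=\bar m$ and $A=A(\bar m)$. As in Step 1, $G(0)\ge0$. By (11), for all $j\ge0$,

$$m_j=1+G(q_j)+A\chi_j-\frac{\mathbf 1\{j=0\}}{\alpha_0}.$$

In particular, $1/\alpha_0-A\chi_0=1+G(0)\ge1$. Substitute into (2), and apply (6) and $(x_j-x_k)^2\le2x_j^2+2x_k^2$ for $j,k\ge1$. This gives

$$-\ddot R\ge\sum_{j\ge1}\frac{w_{j0}}{\alpha_0}x_j^2-A\sum_{j<k}\gamma_{jk}(x_j-x_k)^2\ge\sum_{j\ge1}x_j^2\Big[\frac{w_{j0}}{\alpha_0}-A\gamma_{j0}-2A\sum_{k\ge1}\gamma_{jk}\Big].$$

Let $\eta_j=P_j(0)(P_0(0)-E_jP_0)$. Direct substitution gives

$$\gamma_{j0}=\chi_0w_{j0}-\eta_j,\qquad\sum_{k\ge1}\gamma_{jk}=\eta_j+\int P_j\sum_{k\ge1}\chi_kP_k.$$

By Lemma 4, $\eta_j\le\frac34w_{j0}$, and the last integral is at most $\frac{15}{16}w_{j0}$. The bracket is therefore at least

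$$w_{j0}\Big[1-\frac38\Big(\frac34+\frac{15}8\Big)\Big]=\frac{w_{j0}}{64}.\qquad\text{Q.E.D.}$$

**Proof of Theorem 1.** Part (1) follows from Proposition 1. For $\tau\le1/3$, Proposition 2 gives $\ddot R<0$ whenever $x\ne0$.

It remains to treat $\alpha_0\kappa\ge1+\log(1+40\kappa)$. Put $t=\alpha_0-1/\kappa\in[0,1]$. Since $0\le P_0\le1$,

$$P_0^2e^{\kappa\theta}-2P_0e^{\kappa t}\ge\begin{cases}e^{\kappa\theta}-2e^{\kappa t},&\theta\le t,\\-e^{\kappa(2t-\theta)},&\theta>t.\end{cases}$$

Integrating, we find that for every $j\ge1$,

$$\frac{w_{j0}}{P_j(0)}\ge\int P_0^2e^{\kappa\theta}\ge\frac{2e^{\alpha_0\kappa-1}-1}{\kappa}>80.$$

Proposition 1 and (4) now give $\ddot R<0$ for $x\ne0$. Q.E.D.

**Proof of Proposition 3.** We first prove existence. We have $p_j=\log(L(q_j)/\alpha_j)$ and $\alpha_0\le L(q_j)\le\alpha_0e^{q_1}$. Thus $R\le\tau(q_1+\log\alpha_0)+N$, and a maximizing sequence keeps $\alpha_0$ away from zero. By (9), $m_j\le1/P_0(1)\le e^{q_1}/\alpha_0$, so

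$$\partial R/\partial\alpha_j\ge\log(\alpha_0/\alpha_j)-e^{q_1}/\alpha_0.$$

For a sufficiently small fixed $\eta>0$, raising all coordinates below $\eta$ to $\eta$ therefore preserves feasibility and increases revenue. Hence the maximum is attained on a compact subset of $\Delta$.

(1) At a KKT point, $\mathbf p\ge m$. Hence

$$\tau=\mathbf 1^TMm=\sum_{j\ge1}w_{j0}m_j\le\int P_0\bar p.$$

Since $p_j=\theta q_j+\log(P_0/P_j)$, Jensen's inequality gives

$$\bar p\le\theta v+(1-P_0)\log\frac{NP_0}{1-P_0}.$$

Also $-P_0'=vP_0\ge\kappa P_0(1-P_0)$. Therefore

$$\tau\le\alpha_0-P_0(1)+\frac1\kappa\int_0^1\Big(\log\frac{Nu}{1-u}\Big)^+du\le1-\tau+\frac{\log(N+1)}\kappa.$$

(2) A product that is not sold out has $p_j=m_j>0$. The function $\bar m$ is strictly increasing, so (11) shows that $m$ is strictly increasing in quality. It remains to show that $m_j/q_j$ is strictly decreasing in quality.

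Apply Lemma 3 with $g=v$ and $A=A(v)\le1$. Then $E_yv=G(y)+A\chi(y)$, where $G$ is concave and $G(0)=(1-A)v(0)\ge0$. Thus $E_yv/y$ is nonincreasing.

Suppose that $h\ge0$ and that $h_j/q_j$ is nonincreasing in quality. The ratio $\bar h/v$ averages $h_j/q_j$ with weights proportional to $q_jP_j$, so it is nonincreasing in $\theta$. The ratio $E_y\bar h/E_yv$ averages $\bar h/v$ with density proportional to $v\pi_y$, so it is nonincreasing in $y$. Hence $(1+E_y\bar h)/y$ is strictly decreasing. Apply this along (10), pass to the limit, and apply it once more to $h=m$. Q.E.D.

**Proof of Theorem 2.** By Proposition 3, an optimum exists and every KKT point lies in $\mathcal F$. Every optimum is a KKT point because the constraints are linear.

(1) By Theorem 1, $R$ is strictly concave on $\mathcal F$. Each KKT point must therefore be its unique maximizer there. If $K\le1/3$, then $\bar\tau\le\tau^*(\kappa)$. The same inequality holds if

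$$\kappa\ge\log(N+1)+2+2\log(1+40\kappa).$$

This is true for $N\le100$ at $\kappa=20$, and the difference between the two sides increases for larger $\kappa$.

(2) By (12), every point of $\mathcal F$ satisfies

$$0\le S\le\sum_{j\ge1}e^{-p_j}\le\frac{\tau}{\ell(\kappa)}\le\frac{\bar\tau\kappa}{e^{(1-\bar\tau)\kappa}-1}.$$

If $\hat{\boldsymbol\alpha}$ is $\epsilon$-optimal for $R+S$, then $R(\hat{\boldsymbol\alpha})\ge\max_{\mathcal F}R-\epsilon-S(\hat{\boldsymbol\alpha})$. Q.E.D.

**Proof of Proposition 4.** First, consider two products with qualities $(2,1)$. Denote their sales by $\xi$, and their revenue and surplus functions by $R_2$ and $S_2$. With $\psi(u)=(e^u-1)/u$, as $\xi\to0$,

$$L(q_j)=\psi(q_j)-\sum_{k=1}^2e^{-p_k}\psi(q_j+q_k)+O(|\xi|^2).$$

Put $z_j=\xi_j/\psi(q_j)$. Using $e^{-p_j}=\xi_j/L(q_j)$, we obtain

$$S_2=z_1+z_2+\frac12\sum_{j,k=1}^2z_jz_k\left[\frac{\psi(q_j+q_k)}{\psi(q_j)}+\frac{\psi(q_j+q_k)}{\psi(q_k)}-1\right]+O(|z|^3).$$

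The matrix in brackets has diagonal entries $e^2$ and $e$. Its off-diagonal entry exceeds $4.69$, whereas $e^{3/2}<4.49$. The matrix is therefore indefinite. We can thus fix two sales vectors with coverage below $1/2$ for which $S_2$ strictly violates midpoint convexity.

Next, let $\delta=1/\kappa$. Take three products with qualities $(Q,2\kappa,\kappa)$ and sales $(1-\delta,\delta\xi_1,\delta\xi_2)$, where $\xi$ is either of these two vectors or their midpoint. Coverage is below $1-\delta/2$. Hold $\kappa$ fixed and let $Q\to\infty$.

Put $V(\theta)=\log(1+e^{2\kappa\theta-p_2}+e^{\kappa\theta-p_3})$. Then $P_1=\sigma(Q\theta-p_1-V(\theta))$, where $\sigma$ is the logistic function. Let $\theta_Q$ be the zero of its argument. Since $0\le V'\le2\kappa$,

$$\int\big|P_1-\sigma(Q(\theta-\theta_Q))\big|=O(Q^{-2}).$$

The condition $\alpha_1=1-\delta$ and the symmetry of $\sigma$ then give $\theta_Q=\delta+O(Q^{-2})$. For $j=2,3$, it follows that

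$$\alpha_j=\int_0^\delta e^{\theta q_j-p_j-V(\theta)}\,d\theta+O(1/Q).$$

Rescaling $\theta$ and applying Lemma 1 shows that $(p_2,p_3)$ converges to the two-product prices at $\xi$. In the two-product model, $U(1)=U(0)+\int v=S_2(\xi)+2\xi_1+\xi_2$. Since $p_1=Q\theta_Q-V(\theta_Q)$, we conclude that

$$R-Q\delta(1-\delta)\longrightarrow\delta R_2(\xi)-(1-\delta)\big(S_2(\xi)+2\xi_1+\xi_2\big).$$

For all sufficiently small $\delta$, the limit strictly violates midpoint concavity at the chosen points. So does $R$ when $Q$ is large. Q.E.D.

**Proof of Proposition 5.** Concavity follows from Theorem 1. Raising small coordinates increases both $R$ and $\tau$, so a maximizer exists as in the proof of Proposition 3.

Suppose that a maximizer has $R>\bar P\tau$. Then it differs from $\boldsymbol\beta$, and a small move toward $\boldsymbol\beta$ increases $\min\{R,\bar P\tau\}$, a contradiction. Every maximizer therefore meets the cap. The objective equals $R$ at all points that meet the cap, which proves optimality. Q.E.D.
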